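# The Price of Chirality: A Distortion Analysis of Rotation-Invariant Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Point clouds modulo the orthogonal group $\mathrm O(d)$ embed in Euclidean space with distortion $\sqrt2$, and this is optimal. Such features confuse a shape with its mirror image. For the rotation group $\mathrm{SO}(d)$, the optimal distortion was only known to lie in $[\sqrt2,2\sqrt2]$ (Blum-Smith et al., 2025), leaving open whether distinguishing mirror images costs anything.

We settle this question. For $n\ge2$ labeled points in dimension $d\ge2$, the optimal distortion equals $\sqrt2$ if and only if $d=2$ or $n<d$. For whitened clouds with $n>d$ we determine it exactly: it is $\sqrt{3-2/k}$, where $k=\min(d,n-d)$. We also construct an explicit finite-dimensional feature map with distortion at most $2$ on all clouds. For $n\ge 2d$, the interval therefore shrinks to $[\sqrt{3-2/d},\,2]$. The exact value for unrestricted clouds remains open.

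## 1 Introduction

Molecular conformations and landmark shapes are recorded in an arbitrary pose. A cloud of $n$ labeled points is a matrix $X\in\mathbb R^{d\times n}$, and two clouds are compared by their distance after the best alignment. To use Euclidean methods for nearest-neighbor search, clustering or regression, one wants invariant features that approximately preserve this distance. The smallest achievable loss is the *Euclidean distortion*. It limits every invariant encoder, whatever its architecture or output dimension.

When alignments may include reflections, the problem is solved. The map $X\mapsto(X^\top X)^{1/2}$ has distortion $\sqrt2$ (Balan and Dock, 2022; Derksen, 2024), and no map does better (Blum-Smith et al., 2025). The same constant is optimal for planar rotations (Cahill et al., 2024).

Rotations in dimension three and higher are less well understood, although they are the relevant symmetry for chiral objects. Blum-Smith et al. (2025, Theorem 20) place the optimal distortion between $\sqrt2$ and $2\sqrt2$. Their bounds allow chirality to be free, as it is in the plane, and they also allow it to double the distortion.

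We show that neither happens when $n\ge d\ge3$:

- We compute the **exact distortion of whitened clouds**, $\sqrt{3-2/k}$ with $k=\min(d,n-d)$ (Theorem 1). Every rotation-invariant encoder of six or more points in $\mathbb R^3$ thus has distortion at least $\sqrt{7/3}$.
- We prove that **the distortion exceeds $\sqrt2$ for all $n\ge d\ge3$**, even for three points in $\mathbb R^3$ (Theorem 2).
- We give an **explicit embedding with distortion at most $2$** in every dimension, using a complex power of the Gram matrix (Theorem 3).

## 2 Related Work

**Bilipschitz invariants.** Cahill et al. (2024) developed the general theory and determined the distortion for real and complex phase retrieval. The complex case is the action of $\mathrm{SO}(2)$ on planar clouds. Few other exact values are known; see Blum-Smith et al. (2025) and Cahill et al. (2026). Anderson (2026) shows that, for any compact group, the distortion converges as the number of points grows. That result does not evaluate the limit.

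**Features that detect orientation.** The closest work is that of Blum-Smith et al. (2025), who obtain $2\sqrt2$ by combining a function of the Gram matrix with rescaled Plücker coordinates. We keep their two-part design. We change the Gram features by placing the singular values on a logarithmic spiral, a relative of the screw lines of von Neumann and Schoenberg (1941), and we give a new proof of the lower Lipschitz bound. On whitened clouds, our features are the projection and Plücker embeddings familiar from subspace learning (Hamm and Lee, 2008). There our contribution is the relative weight of the two parts and its optimality.

**Analytic tools.** Fourier analysis is a standard source of distortion lower bounds for quotients and tori (Khot and Naor, 2006). Derivatives of the singular value decomposition (SVD) are given by Papadopoulo and Lourakis (2000). To read off a Jacobian spectrum, we split a perturbation in the singular frame into diagonal entries and off-diagonal pairs, as Choy (2026) does for the projection onto $\mathrm{SO}(3)$.

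## 3 Preliminaries

### 3.1 Procrustes Distance and Distortion

Unmarked matrix norms and inner products are Frobenius, and $\|\cdot\|_*$ is the nuclear norm. For $X,Y\in\mathbb R^{d\times n}$, define
$$
\operatorname{dist}(X,Y)^2=\min_{R\in\mathrm{SO}(d)}\|X-RY\|^2=\|X\|^2+\|Y\|^2-2N(XY^\top),
$$
where $N(M)=\max_{R\in\mathrm{SO}(d)}\langle M,R\rangle$. If $M$ has singular values $\sigma_1\ge\dots\ge\sigma_d$, then (Umeyama, 1991)
$$
N(M)=\sigma_1+\dots+\sigma_{d-1}+\operatorname{sign}(\det M)\,\sigma_d. \tag{1}
$$

**Definition 1 (Euclidean distortion).** For a set $\mathcal A$ of clouds, $c_2(\mathcal A)$ is the infimum of all $\beta$ for which some map $f$ from $\mathcal A$ to a real Hilbert space satisfies
$$
\operatorname{dist}(X,Y)\le\|f(X)-f(Y)\|\le\beta\operatorname{dist}(X,Y)\qquad(X,Y\in\mathcal A). \tag{2}
$$

The upper inequality forces $f$ to be rotation invariant. We write $\mathcal X_{d,n}=\mathbb R^{d\times n}$ for the set of all clouds, and $\mathcal W_{d,n}=\{X:XX^\top=I_d\}$ for the whitened clouds.

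**Lemma 1 (Padding).** *Let $k\le d$, $p+d-k\le n$ and $L>0$. Send $X\in\mathbb R^{k\times p}$ to the block diagonal matrix $X\oplus LI_{d-k}$, with zero columns appended to reach width $n$. This map preserves $\operatorname{dist}$ on $\{X:\|X\|_{\rm op}\le L\}$.*

*Proof.* The cross product becomes $XY^\top\oplus L^2I_{d-k}$. Its smallest singular value and the sign of its determinant are those of $XY^\top$. By (1), $N$ increases by $(d-k)L^2$, as does each squared norm. ∎

### 3.2 Singular Frames

A cloud of rank $d$ has an SVD $X=USV^\top$ with $S=\operatorname{diag}(s_1,\dots,s_d)$ and $s_1\ge\dots\ge s_d>0$. We choose the signs so that $U\in\mathrm{SO}(d)$. The columns of $V\in\mathbb R^{n\times d}$ define the unit Plücker vector
$$
\omega(X)=v_1\wedge\dots\wedge v_d\in\Lambda^d\mathbb R^n.
$$
This is the normalized wedge product of the rows of $X$. It is therefore well defined, invariant under rotations, and negated by reflections.

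For a second such cloud $Y=U'TW^\top$, put $C=V^\top W$. Then
$$
\|C\|_{\rm op}\le1,\qquad\langle\omega(X),\omega(Y)\rangle=\det C,\qquad N(XY^\top)=N(SCT). \tag{3}
$$

### 3.3 Fourier Series

Let $F$ be a continuous map from $(\mathbb R/2\pi\mathbb Z)^k$ to a Hilbert space, with Fourier coefficients $\hat F(\xi)$ in the complexification. For uniform $\theta$, Parseval's identity gives
$$
\mathbb E_\theta\|F(\theta+h)-F(\theta)\|^2=\sum_{\xi\in\mathbb Z^k}|e^{\mathrm i\xi\cdot h}-1|^2\,\|\hat F(\xi)\|^2. \tag{4}
$$
Suppose $F$ is $\beta$-Lipschitz in coordinate $j$. Taking $h=te_j$, dividing by $t^2$ and applying Fatou's lemma as $t\to0$ yields
$$
\sum_\xi\xi_j^2\,\|\hat F(\xi)\|^2\le\beta^2. \tag{5}
$$

## 4 The Cost of Chirality

### 4.1 Exact Distortion of Whitened Clouds

**Theorem 1 (Whitened clouds).** *Let $n>d\ge2$ and $k=\min(d,n-d)$. Then*
$$
c_2(\mathcal W_{d,n})=\sqrt{3-2/k}.
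$$
*The value is attained by $f(X)=\big(\sqrt{1-1/k}\;X^\top X,\ \omega(X)\big)$.*

*Proof.* **Lower bound.** The case $k=1$ is trivial, so let $k\ge2$. By Lemma 1 with $L=1$, it suffices to consider a map $f$ satisfying (2) on $\mathcal W_{k,2k}$.

Let $X(\theta)$ have $j$th row $\cos\theta_j\,e_j+\sin\theta_j\,e_{k+j}$, and put $F(\theta)=f(X(\theta))$. Then $F$ is $\beta$-Lipschitz in each coordinate, and
$$
X(\theta+h)X(\theta)^\top=\operatorname{diag}(\cos h_1,\dots,\cos h_k).
$$
Adding $\pi$ to two coordinates negates two rows, which is a rotation. Hence $\hat F(\xi)=0$ unless all coordinates of $\xi$ have the same parity. Let $P_{\rm o}$ be the sum of $\|\hat F(\xi)\|^2$ over the all-odd frequencies, and let $P_{\rm e}$ be the sum over the nonzero all-even frequencies. These sums obey three constraints.

1. *Small perturbations.* Odd frequencies have $|\xi|^2\ge k$, and nonzero even frequencies have $|\xi|^2\ge4$. Summing (5) over $j$ gives $kP_{\rm o}+4P_{\rm e}\le k\beta^2$.
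2. *Mirror images.* For $h=\pi e_1$, formula (1) gives squared distance $4$. By (2) and (4), $4P_{\rm o}\ge4$.
3. *Orthogonal clouds.* For $h\in\{\pm\pi/2\}^k$, the squared distance is $2k$. The average of $|e^{\mathrm i\xi\cdot h}-1|^2$ over these $h$ is $2-2\prod_j\cos(\pi\xi_j/2)$. This equals $2$ for odd frequencies and is at most $4$ for even ones. Hence $2P_{\rm o}+4P_{\rm e}\ge2k$.

Together they give
$$
k\beta^2\ge(k-2)P_{\rm o}+(2P_{\rm o}+4P_{\rm e})\ge3k-2.
$$

**Upper bound.** The row spaces of $X,Y\in\mathcal W_{d,n}$ intersect in dimension at least $d-k$. Thus the $d-k$ largest singular values of $XY^\top$ equal $1$. Write the others as $\gamma_1\ge\dots\ge\gamma_{k-1}\ge|\gamma_k|$, where $\gamma_k$ carries the sign of $\det(XY^\top)$. For the stated map $f$,
$$
\tfrac12\operatorname{dist}(X,Y)^2=\sum_{j}(1-\gamma_j),\qquad
\tfrac12\|f(X)-f(Y)\|^2=\Big(1-\frac1k\Big)\sum_j(1-\gamma_j^2)+1-\prod_j\gamma_j.
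$$
For any numbers in $[-1,1]$, telescoping gives
$$
1-\prod_j\gamma_j\le\sum_j(1-\gamma_j). \tag{6}
$$
Since also $1-\gamma_j^2\le2(1-\gamma_j)$, the upper inequality in (2) holds with $\beta^2=3-2/k$.

The lower inequality in (2) is equivalent to
$$
\Big(1-\frac1k\Big)\sum_j\gamma_j^2+\prod_j\gamma_j\le\sum_j\gamma_j. \tag{7}
$$
This is an equality for $k=1$. Let $k\ge2$ and $\mu=\frac1k\sum_j\gamma_j^2\le 1$.

If $\gamma_k\ge0$, the AM–GM inequality gives $\prod_j\gamma_j\le\mu^{k/2}\le\mu$. The left side of (7) is then at most $\sum_j\gamma_j^2\le\sum_j\gamma_j$.

If $\gamma_k=-\gamma<0$, use $\mu\ge\gamma^2$ and apply (6) to $\gamma_1,\dots,\gamma_{k-1}$. The left side of (7) is at most
$$
\sum_{j<k}\gamma_j^2-\gamma+\gamma\sum_{j<k}(1-\gamma_j)\le\sum_{j<k}\gamma_j-\gamma,
$$
because $\gamma\le\gamma_j$ for $j<k$. ∎

**Remark 1 (Why the plane is special).** Features that separate mirror images must vary with all $k$ angles. The coefficient of $P_{\rm o}$ is therefore $k$ in the first constraint, but only $2$ in the third. The difference vanishes exactly when $k=2$.

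### 4.2 The Gap Persists for Few Points

Theorem 1 exceeds $\sqrt2$ when $d\ge3$ and $n\ge d+3$. A different obstruction covers the remaining cases. Distortion $\sqrt2$ would force certain closed curves to map to round circles, and two of these circles prescribe different distances between the same pair of clouds.

**Theorem 2 (Strict gap).** *If $n\ge d\ge3$, then $c_2(\mathcal X_{d,n})^2\ge2+1/5000$.*

*Proof.* We use only a bounded set of diagonal $3\times3$ matrices, so Lemma 1 reduces the claim to $d=n=3$. Suppose $f$ satisfies (2) with $\beta^2=2+\delta$, where $\delta=1/5000$. Put $\kappa=\sqrt{3\delta/8}<0.009$.

**Step 1: One circle.** Fix $r>0$ and $z$ with $z^2\ge r^2/2$. Define
$$
X(\theta)=\operatorname{diag}(z,\,r\cos\theta,\,r\sin\theta),\qquad F(\theta)=f(X(\theta))/r.
$$
The map $F$ is $\beta$-Lipschitz and has period $\pi$. Write $a_j=\hat F(2j)$.

We have $X(\theta)X(\theta+\pi/2)^\top=\operatorname{diag}(z^2,-w,w)$ with $|w|\le r^2/2\le z^2$. By (1), these two clouds are at distance $\sqrt2\,r$. Hence
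$$
\|F(\theta+\pi/2)-F(\theta)\|\ge\sqrt2\qquad\text{for every }\theta. \tag{8}
$$
Equations (4) and (5) now give
$$
4\sum_{j\text{ odd}}\|a_j\|^2\ge2,\qquad4\sum_jj^2\|a_j\|^2\le2+\delta.
$$
Subtracting shows that $\sum_{|j|\ge2}(j^2-1)\|a_j\|^2\le\delta/4$. Since $\sum_{|j|\ge2}(j^2-1)^{-1}=3/2$, the Cauchy–Schwarz inequality gives $\sum_{|j|\ge2}\|a_j\|\le\kappa$. Thus $F$ is uniformly within $\kappa$ of $a_0+A\cos2\theta+B\sin2\theta$, where
$$
\|A\|^2+\|B\|^2=2\big(\|a_1\|^2+\|a_{-1}\|^2\big)\le1+\delta/2\le1+2\kappa^2.
$$
By (8) at $\theta=0$ and $\theta=\pi/4$, both $\|A\|$ and $\|B\|$ are at least $1/\sqrt2-\kappa$. The last display then gives $\|B\|\le1/\sqrt2+\kappa$. Writing $(p,q)=(r\cos\theta,r\sin\theta)$, we conclude that
$$
\left|\tfrac12\|f(X(\theta))-f(X(-\theta))\|-\frac{\sqrt2\,|pq|}{r}\right|\le2\kappa r. \tag{9}
$$
The same argument applies with the fixed entry $z$ in any diagonal position.

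**Step 2: Two circles through one pair.** Consider the mirror images $\operatorname{diag}(\sqrt3,\sqrt2,\pm1)$. Fixing the first entry gives a circle with $z^2=3$ and $r=\sqrt3$. Fixing the second gives a circle with $z^2=2$ and $r=2$. Both satisfy $z^2\ge r^2/2$. Applying (9) to each gives
$$
0.07<\sqrt{3/2}-2/\sqrt3\le2\kappa(2+\sqrt3)<0.068,
$$
a contradiction. ∎

## 5 An Embedding With Distortion Two

Let $\varphi(s)=s^{1+\mathrm i}=se^{\mathrm i\ln s}$ for $s>0$, and let $\varphi(0)=0$. For $n\ge d\ge2$, define
$$
\Phi(X)=\Big(\sqrt{\tfrac54}\,\sum_{j=1}^d\varphi(s_j)\,v_jv_j^\top,\ \ \sqrt{\tfrac32}\;s_d\,\omega(X)\Big)\in\mathbb C^{n\times n}\oplus\Lambda^d\mathbb R^n.
$$
We regard the target as a real Euclidean space. The first component is a multiple of $(X^\top X)^{(1+\mathrm i)/2}$, which is defined for every $X$. The second component is set to zero when $X$ has rank less than $d$. The map $\Phi$ is continuous and rotation invariant.

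**Theorem 3 (Distortion two).** *For all $X,Y\in\mathbb R^{d\times n}$,*
$$
\operatorname{dist}(X,Y)\le\|\Phi(X)-\Phi(Y)\|\le2\operatorname{dist}(X,Y).
$$

We prove the two inequalities in turn.

### 5.1 The Jacobian Spectrum

**Proposition 1 (Jacobian spectrum).** *Suppose $s_1>\dots>s_d>0$, and put*
$$
Q(x)=\frac{|\varphi(x)-1|^2(x^2+1)}{(x^2-1)^2}\qquad(x>1).
$$
*The Jacobian of $\Phi$ at $X$ has a kernel of dimension $d(d-1)/2$. Its remaining squared singular values are:*

1. *$5/2$ with multiplicity $d-1$, and $4$ with multiplicity one;*
2. *$\frac52+\frac32s_d^2/s_j^2$ with multiplicity $n-d$, for each $j\le d$;*
3. *$\frac52Q(s_j/s_l)$, once for each pair $j<l\le d$.*

*Its operator norm is $2$.*

*Proof.* Extend $v_1,\dots,v_d$ to an orthonormal basis of $\mathbb R^n$. Let $u_j$ be the columns of $U$, and put $P_{jl}=u_j^\top(\mathrm dX)v_l$. First-order perturbation of the simple eigenvalues $s_j^2$ of $X^\top X$ gives
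$$
\mathrm ds_j=P_{jj},\qquad
\mathrm dv_j=\sum_{l\le d,\ l\ne j}\frac{s_jP_{jl}+s_lP_{lj}}{s_j^2-s_l^2}\,v_l+\sum_{l>d}\frac{P_{jl}}{s_j}\,v_l.
$$
Only the last sum changes $\omega$. The wedge products obtained from $\omega$ by replacing one $v_j$ by one $v_l$ with $l>d$ are orthonormal and orthogonal to $\omega$. Using $|\varphi(s)|=s$ and $|\varphi'(s)|^2=2$, we get
$$
\begin{aligned}
\|\mathrm d\Phi\|^2={}&\frac52\sum_{j\le d}P_{jj}^2+\frac32P_{dd}^2+\sum_{j\le d<l}\Big(\frac52+\frac32\frac{s_d^2}{s_j^2}\Big)P_{jl}^2\\
&+\frac52\sum_{j<l\le d}Q(s_j/s_l)\,\frac{(s_jP_{jl}+s_lP_{lj})^2}{s_j^2+s_l^2}.
\end{aligned}
$$
Since $\|P\|=\|\mathrm dX\|$, this gives the stated spectrum.

It remains to check that $Q\le8/5$. For $x\le6$, the bound $|\varphi(x)-1|\le\sqrt2(x-1)$ gives
$$
Q(x)\le\frac{2(x^2+1)}{(x+1)^2}\le\frac{74}{49}.
$$
For $x\ge6$, the bound $|\varphi(x)-1|\le x+1$ gives
$$
Q(x)\le\frac{x^2+1}{(x-1)^2}\le\frac{37}{25}.
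$$
Both values are less than $8/5$. ∎

*Proof of the upper bound in Theorem 3.* The clouds excluded from Proposition 1 form the zero set of a nonzero polynomial, namely the determinant of $XX^\top$ times the discriminant of its characteristic polynomial. A segment starting outside this set meets it in finitely many points. Integrating along such segments and using continuity gives $\|\Phi(X)-\Phi(Y)\|\le2\|X-Y\|$ for all $X,Y$. Now replace $Y$ by $RY$ and minimize over $R\in\mathrm{SO}(d)$. ∎

### 5.2 The Embedding Does Not Contract

The spiral separates two singular values by more than their difference. We measure the surplus by the symmetric, nonnegative function
$$
g(s,t)=\tfrac54|\varphi(s)-\varphi(t)|^2-(s-t)^2=\tfrac14(s-t)^2+\tfrac52\,st\,\big(1-\cos\ln(t/s)\big).
$$

**Lemma 2 (Linear minorants).** *For all $s,t>0$ and $0\le\lambda\le5/2$,*
$$
g(s,t)\,\mathbf 1_{\{t>s\}}\ge2\lambda st-(2\lambda+\lambda^2)s^2.
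$$

The proof is a one-variable calculation, given in Appendix A.

*Proof of the lower bound in Theorem 3.* By continuity we may assume that both clouds have rank $d$. Use the notation of Section 3.2, with $T=\operatorname{diag}(t_1,\dots,t_d)$. Put $M=SCT$, $s=s_d$ and $t=t_d$, and define
$$
\Gamma=\sum_{j,l}C_{jl}^2\,g(s_j,t_l),\qquad
E=\operatorname{tr}\big(S^2(I-CC^\top)\big)+\operatorname{tr}\big(T^2(I-C^\top C)\big).
$$
Both quantities are nonnegative. By (3),
$$
\langle\Phi(X),\Phi(Y)\rangle=\frac54\sum_{j,l}C_{jl}^2\,s_jt_l\cos\ln(t_l/s_j)+\frac32\,st\det C. \tag{10}
$$
We also have $\langle M,C\rangle=\sum_{j,l}C_{jl}^2s_jt_l$ and $\|X\|^2+\|Y\|^2=E+\sum_{j,l}C_{jl}^2(s_j^2+t_l^2)$. Therefore the difference $\Delta=\|\Phi(X)-\Phi(Y)\|^2-\operatorname{dist}(X,Y)^2$ equals
$$
\Delta=\Gamma+\frac E4+\frac32\big(s^2+t^2-2st\det C\big)-2\big(\langle M,C\rangle-N(M)\big). \tag{11}
$$
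If $\det C\ge0$, then $N(M)=\|M\|_*\ge\langle M,C\rangle$, and so $\Delta\ge0$.

Assume from now on that $\det C<0$. Let $m$ and $\gamma$ be the smallest singular values of $M$ and $C$, respectively. Set
$$
u=1/\gamma\ge1,\qquad\tau=\frac{1+|\det C|}{2}\le\frac{1+\gamma}{2}\le1.
$$
The third term of (11) is at least $3st(1+|\det C|)=6\tau st$.

**Step 1: The penalty for forbidding reflections.** Write an SVD $M=\sum_j\sigma_jp_jq_j^\top$. Each $p_j^\top Cq_j$ is at most $1$, and their sum is at most $\|C\|_*$. Hence
$$
\|M\|_*-\langle M,C\rangle=\sum_j\sigma_j(1-p_j^\top Cq_j)\ge m\,(d-\|C\|_*)\ge m\,(1-|\det C|),
$$
where the last step is (6). Since $N(M)=\|M\|_*-2m$,
$$
\langle M,C\rangle-N(M)\le2\tau m. \tag{12}
$$

**Step 2: The gain from different row spaces.** Choose unit vectors $p,q$ with $Cq=\gamma p$ and $C^\top p=\gamma q$. From $C^{-1}=TM^{-1}S$ we get
$$
u=q^\top C^{-1}p\le\|Tq\|\,\|Sp\|/m.
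$$
Moreover, $I-CC^\top\succeq(1-\gamma^2)pp^\top$ and $I-C^\top C\succeq(1-\gamma^2)qq^\top$. Thus
$$
E\ge(1-\gamma^2)\big(\|Sp\|^2+\|Tq\|^2\big)\ge2m(1-\gamma^2)u=2m(1+\gamma)(u-1)\ge4\tau m(u-1).
$$
Put $\eta=(5-u)/4$. Substituting this bound and (12) into (11) gives
$$
\Delta\ge\Gamma+6\tau st-4\tau\eta m. \tag{13}
$$
If $\eta\le0$ we are done, so assume $\eta>0$.

**Step 3: The gain from the last row of $C$.** Let $x=C^\top e_d$ and $y=C^{-1}e_d$. Then
$$
\langle x,y\rangle=1,\qquad\|x\|\le1,\qquad\|y\|\le u,\qquad\|T^{-1}y\|=s\,\|M^{-1}e_d\|\le s/m.
$$
The Cauchy–Schwarz inequality gives $1\le(x^\top Tx)(y^\top T^{-1}y)\le(x^\top Tx)\,\|y\|\,s/m$. That is,
$$
\sum_lC_{dl}^2\,st_l\ge m/\|y\|. \tag{14}
$$

Next we use the standard argument for Kantorovich's inequality. Every eigenvalue $\zeta$ of $CC^\top$ lies in $[\gamma^2,1]$, so $\zeta+\gamma^2/\zeta\le1+\gamma^2$. Since $\|x\|^2=e_d^\top CC^\top e_d$ and $\|y\|^2=e_d^\top(CC^\top)^{-1}e_d$, it follows that
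$$
2\gamma\|x\|\|y\|\le\|x\|^2+\gamma^2\|y\|^2\le1+\gamma^2.
$$
Consequently,
$$
\eta\|x\|\|y\|\le\frac{(5-u)(u^2+1)}{8u}=1-\frac{(u-1)(u^2-4u+5)}{8u}\le1. \tag{15}
$$

Fix $\nu\in[0,2]$ and set $\lambda=\nu\tau\eta\|y\|$. Then $0\le\lambda\le(u+1)(5-u)/4\le9/4$. Apply Lemma 2 to each pair $(s,t_l)$, multiply by $C_{dl}^2$, and sum over $l$. Using (14) and then (15), we obtain
$$
\begin{aligned}
\sum_{l:\,t_l>s}C_{dl}^2\,g(s,t_l)&\ge\frac{2\lambda m}{\|y\|}-(2\lambda+\lambda^2)s^2\|x\|^2\\
&\ge\tau\big[2\nu\eta m-(2\nu+\nu^2)s^2\big].
\end{aligned} \tag{16}
$$

**Step 4: Combining the row and the column.** Exchanging $X$ and $Y$ transposes $C$ and $M$. Hence, for every $\nu'\in[0,2]$,
$$
\sum_{j:\,s_j>t}C_{jd}^2\,g(s_j,t)\ge\tau\big[2\nu'\eta m-(2\nu'+\nu'^2)t^2\big]. \tag{17}
$$
The entry $(d,d)$ occurs in (16) only if $t>s$, and in (17) only if $s>t$. The two sums therefore use disjoint terms of $\Gamma$.

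Take $\nu=2t/(s+t)$ and $\nu'=2s/(s+t)$. Then $\nu+\nu'=2$, and
$$
(2\nu+\nu^2)s^2+(2\nu'+\nu'^2)t^2=4st+\frac{8s^2t^2}{(s+t)^2}\le6st.
$$
Adding (16) and (17) gives $\Gamma\ge4\tau\eta m-6\tau st$. By (13), $\Delta\ge0$. ∎

## 6 Comparison of the Bounds

**Corollary 1 (When chirality is free).** *For $d,n\ge2$, we have $c_2(\mathcal X_{d,n})=\sqrt2$ if and only if $d=2$ or $n<d$.*

*Proof.* For $d=2$, the quotient is $\mathbb C^n/\mathrm U(1)$, which has distortion $\sqrt2$ (Cahill et al., 2024, Corollary 37). For $n<d$, the matrix $XY^\top$ is always singular. By (1), the distance then agrees with the $\mathrm O(d)$ distance, whose distortion is $\sqrt2$ (Blum-Smith et al., 2025, Proposition 17). Theorem 2 covers every other case. ∎

The table summarizes the results for $d\ge3$. Every row previously had the bounds $[\sqrt2,2\sqrt2]\approx[1.414,2.828]$.

| Clouds | Lower bound | Upper bound |
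|---|---|---|
| $n\ge d$ | $\sqrt{2+1/5000}$ | $2$ |
| $n\ge d+3$ | $\sqrt{7/3}\approx1.528$ | $2$ |
| $n\ge2d$ | $\sqrt{3-2/d}$ | $2$ |
| Supremum over $d$ and $n$ | $\sqrt3\approx1.732$ | $2$ |

## 7 Discussion

**Rigid motions.** Centering identifies clouds of $n$ points modulo rotations and translations with $\mathcal X_{d,n-1}$ modulo rotations (Blum-Smith et al., 2025, Theorem 27). Our bounds thus apply to the root-mean-square deviation used to compare molecular conformations. Distortion $\sqrt2$ is impossible from four atoms on, and distortion below $\sqrt{7/3}$ is impossible from seven atoms on.

**Computation.** The Plücker component has $\binom nd$ coordinates, but kernel methods need not form it. Formula (10) evaluates the inner product from two thin SVDs and one $d\times d$ determinant.

**A finite-group consequence.** For $k=3$, the clouds in the lower bound of Theorem 1 have their rows in three fixed orthogonal planes. On such clouds, (1) shows that a diagonal sign matrix attains the best alignment. The proof therefore gives a quotient of $\mathbb R^6$ by the Klein four-group with distortion at least $\sqrt{7/3}$. Blum-Smith et al. (2025) bounded the worst case for that group between $\sqrt2$ and $2$.

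**Limitations.** We do not determine $c_2(\mathcal X_{d,n})$ exactly for $n\ge d\ge3$, and the constants in Theorems 2 and 3 are not optimized. Since Theorem 1 is sharp, any better lower bound must use clouds that are not whitened. All results concern labeled points.

## 8 Conclusion

Distinguishing mirror images strictly increases the optimal distortion whenever $n\ge d\ge3$. On whitened clouds the optimum is exactly $\sqrt{3-2/k}$. On arbitrary clouds, a complex power of the Gram matrix together with a scaled Plücker vector achieves distortion at most $2$, independently of the dimension and the number of points.

## Appendix A: Proof of Lemma 2

By homogeneity, take $s=1$. Put $y=t-1$ and $\ell=\ln t$. The right side of the claim is $2\lambda y-\lambda^2$, which is nonpositive when $t\le1$. For $t>1$ we consider three ranges.

**Range 1: $1<t\le5$.** On $(0,\pi]$, the function $(1-\cos\ell)/\ell^2$ decreases and $(\cosh\ell-1)/\ell^2$ increases. Their ratio therefore decreases. At $\ell=\ln5\in(\pi/2,\pi)$ we have $\cos\ell<0$ and $\cosh\ell=13/5$. Throughout the range, then,
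$$
1-\cos\ell\ge\tfrac58(\cosh\ell-1)=\frac{5y^2}{16t}.
$$
It follows that $g(1,t)\ge\big(\frac14+\frac{25}{32}\big)y^2\ge y^2\ge2\lambda y-\lambda^2$.

**Range 2: $5\le t\le21$.** Here $\pi/2<\ell<\pi$, so $g(1,t)\ge\frac14y^2+\frac52(y+1)$. Since $y\ge4$ and $\lambda\le5/2$, we have $2\lambda y-\lambda^2\le5y-\frac{25}4$. The difference of these two bounds is
$$
\tfrac14y^2+\tfrac52(y+1)-5y+\tfrac{25}4=\tfrac14(y-5)^2+\tfrac52>0.
$$

**Range 3: $t\ge21$.** Now $y\ge20$, so $g(1,t)\ge\frac14y^2\ge5y\ge2\lambda y-\lambda^2$. ∎
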